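\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\stp}[1]{\par\smallskip\noindent{\it #1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{Non-Exponential Solutions of a Two-Sided Random Shift Equation for Samples of Size Seven or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $X_{n-1:n-1}+X_n/n\stackrel{d}{=}X_{n-1:n}+X_{n+1}$ is known to characterize the exponential distribution when the parent density is positive at zero and is the sum of its Maclaurin series. We prove that for every $n\ge7$ it has a family of solutions with mean one that depends on $2\lfloor (n-3)/4\rfloor$ parameters and contains only one exponential law. The other members have densities that are positive and analytic on $(0,\infty)$ and oscillate log-periodically at the origin. Within a specified Banach space of analytic perturbations, these are all the solutions with mean one near the unit exponential law. In the same local sense the exponential law is the only solution for $3\le n\le6$.
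\end{abstract}

\section{Introduction and main result}

Throughout, $X_1,X_2,\ldots$ are independent positive random variables with common cdf $F$ and pdf $f$, and $X_{j:n}$ is the $j$th smallest of $X_1,\ldots,X_n$. Fix $1\le k\le n-1$. Weso{\l}owski and Ahsanullah \cite{WA} characterized the exponential distribution by the two-sided shift equation
\[
X_{n-k:n-1}+\frac1n Z_1\stackrel{d}{=}X_{n-k:n}+\frac1k Z_2,
\]
where $Z_1,Z_2$ are unit exponential and independent of the sample. Chakraborty and Yanev \cite{CY} took the shifts from the unknown parent itself. They proved that
\begin{equation}\label{general}
X_{n-k:n-1}+\frac1n X_n\stackrel{d}{=}X_{n-k:n}+\frac1k X_{n+1}
\end{equation}
forces $F$ to be exponential if $f(0)>0$ and $f$ is analytic. Their hypothesis is worded as analyticity for $x>0$, and their proof expands $f$ in a Maclaurin series.

This method is due to Arnold and Villase\~nor \cite{AV}. It has been applied to many one-sided shift equations \cite{MO,YC}, recently in \cite{ADMO}, and it is asked in \cite{YC} whether the analyticity it requires can be weakened. The basic question about (\ref{general}) is whether the equation itself determines the exponential law, or does so only together with an assumption at the origin.

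The case $n=2$ is degenerate. After cancelling a Laplace transform, (\ref{general}) becomes $2X_{1:2}\stackrel d=X_1$, which holds for every cdf of the form $1-\exp\{-x\psi(x)\}$ with $\psi(2x)=\psi(x)$. The insufficiency of a single identity of this kind is classical; see Huang \cite{H}. For $n\ge3$ there is no such cancellation, and we know of no non-exponential solution in the literature.

We study the case $k=1$, which compares the maximum of $n-1$ observations with the second largest of $n$:
\begin{equation}\label{main}
X_{n-1:n-1}+\frac1n X_n\stackrel{d}{=}X_{n-1:n}+X_{n+1}.
\end{equation}
Non-exponential solutions branch off from the exponential law at $n=7$, and two further parameters appear at each of $n=11,15,19,\ldots$ Part (iv) below refers to a Banach space $\cX$ of functions analytic in a sector around $(0,\infty)$, defined in (\ref{spaces}). Note that $f+F-1$ vanishes identically for the unit exponential law.

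\head{Theorem}
{\it Let $n\ge3$ and $m=2\lfloor (n-3)/4\rfloor$. There are an open neighborhood $\mathcal U$ of $0$ in $\mathbb R^m$ (a single point if $m=0$) and pairwise distinct pdfs $f_\tau$, $\tau\in\mathcal U$, all with mean one and with $f_0(x)=e^{-x}$, that have the following properties.

\smallskip
{\rm(i)} Each $f_\tau$ is positive and analytic on $(0,\infty)$ and satisfies (\ref{main}).

{\rm(ii)} There are numbers $\lambda_\tau>0$ such that, as $\tau\to0$,
\[
\lambda_\tau\to1\qquad\mbox{and}\qquad \sup_{x>0}\left|\frac{f_\tau(x)}{\lambda_\tau e^{-\lambda_\tau x}}-1\right|\to0 .
\]

{\rm(iii)} If $\tau\ne0$, then $f_\tau(x)=\phi_\tau(x)+O(x^{3/4})$ as $x\downarrow0$, where $\phi_\tau$ is non-constant and $\phi_\tau(nx)=\phi_\tau(x)$.

{\rm(iv)} If a pdf $f$ with mean one satisfies (\ref{main}), and $f+F-1$ extends to an element of $\cX$ of sufficiently small norm, then $f=f_\tau$ for some $\tau\in\mathcal U$. In particular, $f(x)=e^{-x}$ if $3\le n\le6$.}

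\medskip
Thus for $n\ge7$ equation (\ref{main}) does not characterize the exponential distribution, even among densities that are analytic for $x>0$ and lie everywhere within a factor $1\pm\varepsilon$ of an exponential density. The hypothesis of \cite{CY} has to be read as a condition at the origin, as it is used there, and it cannot be dropped. Moreover, any measure of departure from exponentiality that compares the laws of the two sides of (\ref{main}) vanishes at these alternatives. Part (iv) is local: we do not exclude other solutions for $3\le n\le6$, and we make no claim about (\ref{general}) with $k\ge2$.

The number $m$ arises as follows. Linearizing (\ref{main}) gives a differential equation of order $N=n-2$ with an additional term evaluated at $nx$. It is of pantograph type, a class whose log-periodic asymptotics were studied by Kato and McLeod \cite{KM}. We remove the additional term, up to a compact operator, by means of Euler's product, a standard device for $q$-difference equations. The remaining equation has solutions that behave roughly like $\exp(-\kappa\omega x^{-1/N})$ at zero, where $\kappa>0$ and $\omega^N=1$. Only the roots $\omega$ with positive real part are admissible. There are $m+1$ of them, and one dimension is accounted for by changes of scale.

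Section 2 contains the function spaces and the analysis of the linear equation. The Theorem is deduced in Section 3.

\section{Preliminaries}

Fix $n\ge3$ and put
\[
N=n-2,\qquad d=\#\{\omega:\ \omega^N=1,\ \Re\omega>0\}=2\lceil N/4\rceil-1=m+1 .
\]
Write $D=d/dt$, $Su(t)=u(nt)$, $F_0(t)=1-e^{-t}$, and $u*v(t)=\int_0^tu(t-y)v(y)\,dy$, the integral being taken along a segment. Define
\[
P(s)=\frac1{N!}\prod_{j=2}^{n-1}(s+j),\qquad \cB w=P(D)\big(F_0^{N+1}w\big),\qquad \cL=1-S-\cB .
\]
We shall see in Section 3 that $\cL$ is the linearization of (\ref{main}). By the Leibniz rule,
\begin{equation}\label{coef}
\cB=\sum_{i=0}^Nb_iD^i,\qquad b_N=F_0^{N+1}/N!,
\end{equation}
where $b_i$ is a polynomial in $e^{-t}$ divisible by $F_0^{i+1}$.

The equation $P(s)=1$ has the simple root $-1$. All its other roots satisfy $\Re s<-1$, because $|P(s)|>1$ when $\Re s\ge-1$ and $s\ne-1$. Choose $\theta\in(0,\pi/4)$ so that $\Re(se^{i\alpha})<-7/8$ for all these roots, including $-1$, and all $|\alpha|\le\theta$. Let
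\[
\Sigma=\{t\ne0:|\arg t|<\theta\},\qquad \ell(x)=\min(x,1),\qquad \rho(x)=e^{-3x/4}(1+x)^{-2}.
\]
For $s\ge0$ let $C^s[0,1]$ be the usual H\"older space. For $u$ analytic in $\Sigma$ and real $b$ put
\[
[u]_{s,x}=\sup_{|\alpha|<\theta}\big\|y\mapsto u\big(e^{i\alpha}(x+\ell(x)y)\big)\big\|_{C^s[0,1]},\qquad
\|u\|_{s,b}=\sup_{x>0}\frac{[u]_{s,x}}{\ell(x)^b\rho(x)} .
\]
Let $H^s_b$ be the Banach space of those $u$ with $\|u\|_{s,b}<\infty$. We use the following elementary facts.

\smallskip
(H1) The spaces decrease as $s$ or $b$ increases. For $s\ge1$, we have $u\in H^s_b$ if and only if $u\in H^0_b$ and $u'\in H^{s-1}_{b-1}$. Multiplication by $F_0$ is an isomorphism $H^s_b\to H^s_{b+1}$, and $H^s_b\cdot H^s_c\subset H^s_{b+c}$.

(H2) For $l\ge0$,
\[
[S^lu]_{s,x}\le C\|u\|_{s,b}\times
\begin{cases}(n^lx)^b,& n^lx\le1,\\ (n^l\ell(x))^s\rho(n^lx),& n^lx>1.\end{cases}
\]
Hence $\|S^l\|\le Cn^{lb}$ on $H^s_b$. If $b>0$, then $\sum_{l\ge0}S^l$ maps $H^s_b$ boundedly into $H^s_0$.

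(H3) By the interpolation inequality for H\"older norms, $H^{s_0}_{b_0}\cap H^{s_1}_{b_1}\subset H^s_b$ for every $(s,b)$ on the segment joining $(s_0,b_0)$ and $(s_1,b_1)$.

(H4) If $s'>s\ge1$ and $b'>b$, then $S:H^{s'}_{b'}\to H^s_b$ is compact. Indeed, a bounded sequence is uniformly Lipschitz on each set $\Sigma\cap\{\varepsilon\le|t|\le1/\varepsilon\}$. A subsequence therefore converges uniformly on these sets and, by interpolation, in the norms $[\cdot]_{s,x}$ there. The remaining values of $x$ contribute little, since $b'>b$ and $\rho(nx)/\rho(x)\to0$ as $x\to\infty$.

\smallskip
Set $a=1-1/(4N)\in[3/4,1)$ and
\begin{equation}\label{spaces}
\cY=H^{5/2}_a,\qquad \cG=H^{5/2}_a\cap H^{N+5/2}_{a-1},\qquad
\cX=\{w\in H^{N+5/2}_{a-1}:\ (1-S)w\in\cG\},
\end{equation}
with $\|w\|_\cX=\|(1-S)w\|_\cG$. Since $a-1<0$, the operator $1-S$ is invertible on $H^{N+5/2}_{a-1}$ with inverse $\sum_{l\ge0}S^l$. So $1-S:\cX\to\cG$ is an isomorphism. By (H3), $\cG\subset H^n_{1/(4N)}$, and then (H2) gives the continuous embeddings
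\begin{equation}\label{embed}
\cG\subset\cX\subset H^n_0 .
\end{equation}
By (\ref{coef}), $\cB$ maps $H^{N+5/2}_{a-1}$ into $\cY$. Hence $\cL:\cX\to\cY$ is bounded.

Our first lemma measures how much convolution smooths. It will control the nonlinear terms.

\head{Lemma 1}
{\it Let $b,c\ge0$, and let $\sigma>0$ be a non-integer with
\[
\sigma\le\min(s+c+1,\ s'+b+1),\qquad \sigma<\lfloor s\rfloor+\lfloor s'\rfloor .
\]
Then $\|u*v\|_{\sigma,b+c+1}\le C\|u\|_{s,b}\|v\|_{s',c}$.}

\head{Proof.}
The convolution is analytic in $\Sigma$ and is computed along rays. So we may regard $u$ and $v$ as functions on $(0,\infty)$, and we take their norms to be one. Fix $x>0$ and put $L=\ell(x)$, $I=[x,x+L]$. With a smooth dyadic partition of unity write $v=v_++\sum_hv_h$, $h=2^{-3},2^{-4},\ldots$, where $v_h$ is supported in $[hL/2,2hL]$ and $v_+$ in $[L/8,\infty)$. Decompose $u$ in the same way. Each $u_h*v_{h'}$ vanishes on $I$, so on $I$
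\[
u*v=u_+*v_++\sum_hu*v_h+\sum_hu_h*v .
\]
Let $j\le\lceil\sigma\rceil$ and $A_j=\rho(x)L^{b+c+1-j}$. In $D^j(u_+*v_+)$ place at most $\lfloor s\rfloor$ derivatives on $u_+$ and at most $\lfloor s'\rfloor$ on $v_+$. Since $\rho*\rho\le C\ell\rho$, this term is $O(A_j)$ on $I$.

Now consider $D^j(u*v_h)$. If $j\le s$, place all derivatives on $u$; the result is $O(A_jh^{c+1})$. If $j>s$, place $\lfloor s\rfloor$ derivatives on $u$ and $i=j-\lfloor s\rfloor$ on $v_h$. Here $1\le i\le\lfloor s'\rfloor$, so $v_h^{(i)}$ has integral zero and $L^1$ norm $O((hL)^{c+1-i})$. The oscillation of $u^{(\lfloor s\rfloor)}$ over the relevant interval is $O(\rho(x)L^{b-\lfloor s\rfloor}h^{s-\lfloor s\rfloor})$, which gives the bound $O(A_jh^{c+1+s-j})$. In both cases
\[
|D^j(u*v_h)|\le CA_jh^{\min(1,\sigma-j)}\qquad\mbox{on } I .
\]
These bounds are summable in $h$ for $j\le\lfloor\sigma\rfloor$. Put $\beta=\sigma-\lfloor\sigma\rfloor\in(0,1)$. The increment of $D^{\lfloor\sigma\rfloor}\sum_hu*v_h$ over a distance $\eta L$ is at most
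\[
CA_{\lfloor\sigma\rfloor}\sum_h\min(h^\beta,\eta h^{\beta-1})\le CA_{\lfloor\sigma\rfloor}\eta^\beta .
\]
The sum $\sum_hu_h*v$ is treated symmetrically.\done

The next three lemmas show that $\cL$ is onto and has a kernel of dimension $d$. We begin with its differential part.

\head{Lemma 2}
{\it The operator $1-\cB:\cG\to\cY$ is onto, and its kernel has dimension $d$.}

\head{Proof.}
Since $b_N$ has no zeros in $\Sigma$, local solutions of
\begin{equation}\label{ode}
(1-\cB)u=h
\end{equation}
extend analytically to $\Sigma$ whenever $h$ is analytic there. Let $\Sigma'=\Sigma\cap\{|t|\le1\}$.

\stp{(a) Solutions near zero.}
Put $z=t^{-1/N}$, so that $tD=-N^{-1}z\,d/dz$. By (\ref{coef}), equation (\ref{ode}) becomes a first order system for $u$ and its first $N-1$ derivatives in $z$. The inhomogeneous term is $O(|h|)$. The coefficient matrix is analytic at $z=\infty$, where it has the distinct eigenvalues $-\kappa\omega$, with $\omega^N=1$ and $\kappa=N(N!)^{1/N}$.

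We use the classical theorem on irregular singular points with distinct leading eigenvalues \cite[Theorem 12.3]{W}. In a sector of opening less than $\pi$, such a homogeneous system has a fundamental matrix
\[
Q(z)\,\mathrm{diag}\big(z^{g_\omega}e^{-\kappa\omega z}\big),
\]
where the $g_\omega$ are constants and $Q(z)$ tends to an invertible matrix as $z\to\infty$. Thus $Q$ and $Q^{-1}$ are bounded for $|z|\ge1$, $|\arg z|\le\theta/N$.

Suppose $|h|\le M|t|^a$ on $\Sigma'$. Variation of constants leads to the integrals
\[
\int^z(z/\zeta)^{g_\omega}e^{-\kappa\omega(z-\zeta)}h_\omega(\zeta)\,d\zeta,\qquad |h_\omega(\zeta)|\le CM|\zeta|^{-Na}.
\]
If $\Re\omega>0$, then $|\arg\omega|\le\pi/2-\pi/(2N)$, so $\Re(\omega z)\ge c|z|$ in the sector for some $c>0$. In this case integrate from $1$ along the unit circle and then radially. If $\Re\omega\le0$, choose $|\beta|<\theta/N$ with $\Re(\omega e^{i\beta})<0$, and integrate from infinity along $z+e^{i\beta}[0,\infty)$. In both cases the integral is $O(M|z|^{-Na})$. This gives a particular solution with $u^{(i)}=O(M|t|^{a-i-i/N})$ for $0\le i\le N$.

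Say that $u$ has power growth if $u=O(|t|^{-K})$ on $\Sigma'$ for some $K$. By Cauchy's estimate its derivatives then have power growth on each ray of $\Sigma$. A homogeneous solution of power growth has no component with $\Re\omega\le0$, because such a component grows exponentially in $z$ on $\arg z=\beta$. The other $d$ components decay faster than any power. Consequently every solution of (\ref{ode}) of power growth satisfies
\begin{equation}\label{apriori}
|u^{(i)}(t)|\le C\Big(M+\max_{j<N}\sup_{t'\in\Sigma,\,|t'|=1}|u^{(j)}(t')|\Big)|t|^{a-i-i/N},\qquad t\in\Sigma',\quad 0\le i\le N.
\end{equation}
It remains to show that if $h\in\cY$, then each such solution lies in $\cG$.

\stp{(b) Regularity near zero.}
Let $\Theta=tD$. The commutators $[\Theta,\cB]$ and $[\Theta,[\Theta,\cB]]$, like $\cB$, have the form $\sum_{i\le N}c_iD^i$ with $c_i$ entire and $c_i=O(t^{i+1})$. Such an operator takes a function satisfying (\ref{apriori}) to one that is $O(|t|^a)$. From
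\[
(1-\cB)\Theta u=\Theta h+[\Theta,\cB]u
\]
and its analogue for $\Theta^2u$, we obtain successively
\[
D^i\Theta^ju=O(|t|^{a-i-i/N}),\qquad 0\le i\le N,\quad j=0,1,2 .
\]
For $1/2\le\mu\le1$ let $\Delta u(t)=u(\mu t)-u(t)$. For an operator of the above form,
\[
\Big[\Delta,\sum c_iD^i\Big]u(t)=\sum\big(c_i(\mu t)-\mu^ic_i(t)\big)u^{(i)}(\mu t),
\]
and the coefficients on the right are $O((1-\mu)|t|^{i+1})$. Also $\Delta\Theta^jh=O((1-\mu)^{1/2}|t|^a)$ for $j\le2$. Apply (\ref{apriori}) in turn to $\Delta u$, $\Delta\Theta u$ and $\Delta\Theta^2u$. The terms on $|t'|=1$ are $O(1-\mu)$ by the bounds already proved. We get
\[
D^i\Delta\Theta^ju=O\big((1-\mu)^{1/2}|t|^{a-i-i/N}\big),\qquad 0\le i\le N,\quad j=0,1,2 .
\]
On $\Sigma'$, the estimates with $i=0$ are those of $H^{5/2}_a$, and the estimates with $i\le N$ imply those of $H^{N+5/2}_{a-1}$.

\stp{(c) Away from zero.}
On each ray the coefficients of (\ref{ode}) converge exponentially fast to those of $1-P(D)$, whose null functions are $O(e^{-7|t|/8})$. Variation of constants and Gronwall's inequality give $u^{(i)}=O(\rho(|t|))$ for $i<N$ and $|t|\ge1/2$, uniformly over the rays. Solving (\ref{ode}) for $u^{(N)}$ then gives $[u]_{N+5/2,x}=O(\rho(x))$ for $x\ge1/2$.\done

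We now introduce Euler's product, the entire function
\[
E(x)=\prod_{j\ge0}(1-n^{-j}x)=(1-x)E(x/n).
\]

\head{Lemma 3}
{\it The operator $\cL:\cX\to\cY$ is Fredholm of index $d$.}

\head{Proof.}
Let $\widetilde S=n^NF_0^{N+1}SF_0^{-N-1}$. By (H1) and (H2), both $\widetilde S$ on $\cY$ and $S/n$ on $\cG$ have spectral radius at most $n^{a-1}<1$. Since $E$ has no zeros in the open unit disc,
\[
E(\widetilde S):\cY\to\cY\qquad\mbox{and}\qquad E(S)=E(S/n)(1-S):\cX\to\cG
\]
are isomorphisms.

We have $\widetilde S-S/n=\big\{n^N(F_0(t)/F_0(nt))^{N+1}-1/n\big\}S$, and the factor in braces vanishes at $t=0$. By (\ref{embed}) and (H4), $S:\cG\to H^{5/2}_{a-1}$ is compact. Hence so is $\widetilde S-S/n:\cG\to\cY$.

Next, $\widetilde Sb_ND^N=b_ND^NS$. With $\cB_1=\sum_{i<N}b_iD^i$ this gives
\[
\widetilde S\cB-\cB S=\widetilde S\cB_1-\cB_1S .
\]
The operator $\cB_1$ maps $H^n_0$ into $H^3_1$, and $H^{n-1/2}_{a-1}$ into $\cY$. By (\ref{embed}) and (H4), both terms on the right are compact from $\cX$ to $\cY$.

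By telescoping, $\widetilde S^l-(S/n)^l:\cG\to\cY$ and $\widetilde S^l\cB-\cB S^l:\cX\to\cY$ are compact for every $l$. Summing the Taylor series of $E$, we find that, modulo compact operators,
\[
E(\widetilde S)\cL\equiv E(S/n)(1-S)-\cB E(S)=(1-\cB)E(S).
\]
The assertion follows from Lemma 2.\done

\head{Lemma 4}
{\it The kernel of $\cL$ has dimension $d$, and $\cL:\cX\to\cY$ is onto.}

\head{Proof.}
By Lemma 3 it suffices to prove that $\dim\ker\cL\le d$. We work on the positive axis. We shall show that at most $d$ linear conditions make an element of the kernel decay so fast that an energy estimate forces it to vanish.

\stp{(a) Decay at infinity.}
Call $\mu\ge3/4$ regular if $P=1$ has no root with real part $-\mu$. Let $K_\mu$ consist of those $w\in\ker\cL$ with $w^{(i)}(x)=O(e^{-\mu x})$ as $x\to\infty$, for $0\le i\le N$. Then $K_{3/4}=\ker\cL$. For $w\in K_\mu$ the function $Y=F_0^{N+1}w$ satisfies
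\[
(P(D)-1)Y=(1-F_0^{N+1})w-Sw=O(e^{-(\mu+1)x}).
\]
Let $\mu$ and $\mu'\in(\mu,\mu+1]$ be regular. By variation of constants, $Y$ is the sum of a null function of $P(D)-1$ with exponents in the strip $-\mu'<\Re s<-\mu$ and a function that is $O(e^{-\mu'x})$ together with $N$ derivatives. Thus $\dim K_\mu/K_{\mu'}$ is at most the number of roots in the strip, counted with multiplicity. Put
\[
\Pi(z)=P(-1-z)=\prod_{j=1}^N(1-z/j).
\]
Iterating, we obtain for regular $1+\gamma$
\begin{equation}\label{codim}
\dim\big(\ker\cL/K_{1+\gamma}\big)\le\#\{z:\ \Pi(z)=1,\ \Re z<\gamma\}.
\end{equation}
The space $K_{1+\gamma}$ is closed under conjugation, so to prove it trivial we need only consider real $w$.

\stp{(b) A change of variable.}
Let $\xi=1/(e^x-1)$, $y=\log\xi$ and $\partial=d/dy=-F_0D$. For the rest of this proof functions are written in terms of $\xi$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R,dy)$. The map $x\mapsto nx$ becomes $\xi\mapsto\tilde\xi$, where $1+1/\tilde\xi=(1+1/\xi)^n$. We have
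\begin{equation}\label{xi}
\frac\xi n-\frac12\le\tilde\xi\le\frac\xi n,\qquad \binom n2\tilde\xi\le\xi^2,\qquad \partial\log\tilde\xi=\frac{nF_0(x)}{F_0(nx)}\ge1 .
\end{equation}
The lower bound on $\tilde\xi$ follows from $1/x-1/2\le\xi\le1/x$, and the two upper bounds from the binomial formula.

Put $W=w/\xi$, so that $F_0^{N+1}w=e^{-x}F_0^NW$. Applying the identity
\[
(D+j+1)\big(e^{-x}F_0^ju\big)=e^{-x}F_0^{j-1}(j-\partial)u
\]
for $j=N,\ldots,1$ gives $\cB w=e^{-x}\Pi(\partial)W$. Hence $\cL w=0$ reads
\begin{equation}\label{W}
\Pi(\partial)W=(1+1/\xi)\big(w(\xi)-w(\tilde\xi)\big).
\end{equation}
If $w\in K_{1+\gamma}$ and $i\le N$, then $\partial^iW=O(\xi^\gamma)$ as $\xi\to0$. By (\ref{embed}), $\partial^iW=O(1/\xi)$ as $\xi\to\infty$. These bounds justify the integrations below. Put $\sigma=(N+1)/2$.

\stp{(c) The case $4\nmid N$.}
Pairing the factors $j$ and $N+1-j$, we see that for real $\zeta$ the number $\Pi(\sigma+i\zeta)$ is purely imaginary if $N$ is odd, and negative if $N\equiv2\pmod4$. So for $c\ge1$ the equation $\Pi(z)=c$ has no root on $\Re z=\sigma$, and the number of its roots to the left of this line does not depend on $c$. As $c\to\infty$ the roots are asymptotic to $-(N!c)^{1/N}\omega$ with $\omega^N=1$, so this number is $d$. Choose a regular $1+\gamma$ with $\gamma>\sigma$ so close to $\sigma$ that the right side of (\ref{codim}) equals $d$.

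Let $w\in K_{1+\gamma}$ be real and $V=\xi^{-\sigma}W$. By (\ref{W}),
\[
(1+\xi)V-\Pi(\sigma+\partial)V=(1+\xi)(\tilde\xi/\xi)^{\sigma+1}V(\tilde\xi).
\]
Multiply by $V$ and integrate in $y$. By Plancherel's theorem, $\int V\,\Pi(\sigma+\partial)V\,dy\le0$. By (\ref{xi}), $(1+\xi)(\tilde\xi/\xi)^{2\sigma+2}\le n^{-2\sigma-1}(1+\tilde\xi)$ and $dy\le d\log\tilde\xi$. The Cauchy--Schwarz inequality now yields
\[
\|(1+\xi)^{1/2}V\|^2\le n^{-\sigma-1/2}\|(1+\xi)^{1/2}V\|^2 .
\]
Hence $w=0$, and $\dim\ker\cL\le d$.

\stp{(d) The case $4\mid N$.}
Put $\nu=N/2\ge2$, so that $d=\nu-1$ and $n=2\nu+2\ge6$. The roots of $\Pi=1$ are symmetric about $\sigma$. The even function $\Pi(\sigma+i\zeta)$ is positive and tends to infinity, while $\Pi(\sigma)<(\nu!)^2/(2\nu)!<1$. So at least two roots lie on $\Re z=\sigma$, and at most $d$ lie to the left. Choose a regular $1+\gamma$ with $\nu<\gamma<\sigma$. By (\ref{codim}), it is enough to prove that every real $w\in K_{1+\gamma}$ vanishes.

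Let $V=\xi^{-\nu}W$, $\varepsilon=n^{-\nu}$ and $Tu(\xi)=u(\xi/n)$. Equation (\ref{W}) can be written as
\begin{equation}\label{V}
(\Pi(\nu+\partial)-1)V-(1-\varepsilon T)(\xi V)=R,
\end{equation}
where
\[
R=\xi^{-\nu}\big\{w(\xi/n)-w(\tilde\xi)-w(\tilde\xi)/\xi\big\}
=J\big((1+\nu)V+\partial V\big)-(\tilde\xi/\xi)^{\nu+1}V(\tilde\xi)
\]
and $Ju(\xi)=\int_{\tilde\xi}^{\xi/n}(\eta/\xi)^\nu u(\eta)\,d\eta$.

By (\ref{xi}), $J1\le\varepsilon/2$, and a given $\eta$ lies in the range of integration only if $n\eta\le\xi\le n\eta+n/2$. The Cauchy--Schwarz inequality and Fubini's theorem give
\[
\|Ju\|^2\le\frac\varepsilon2\int_0^\infty u(\eta)^2\int_{n\eta}^{n\eta+n/2}\Big(\frac\eta\xi\Big)^{\nu+1}d\xi\,\frac{d\eta}\eta
\le\frac{\varepsilon^2}2\int_0^\infty\min\Big(\frac12,\frac\eta\nu\Big)u(\eta)^2\,\frac{d\eta}\eta .
\]
Also $(\tilde\xi/\xi)^{2\nu+2}\le\varepsilon^2\tilde\xi/4$ by (\ref{xi}). Since $(1+\nu)/\sqrt{2\nu}+1/2\le\nu$, we obtain
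\begin{equation}\label{R}
\|R\|\le\frac\varepsilon2\|\partial V\|+\varepsilon\nu\|\xi^{1/2}V\| .
\end{equation}

Let $E_1=E(\varepsilon T/n)$ and $U=E_1V$. As $E$ is entire, $U$ inherits the power bounds satisfied by $V$ and its derivatives. From $T(\xi u)=(\xi/n)Tu$ we get $E_1(1-\varepsilon T)(\xi V)=E(\varepsilon T)(\xi V)=\xi U$. So (\ref{V}) becomes
\begin{equation}\label{U}
(\Pi(\nu+\partial)-1-\xi)U=E_1R .
\end{equation}
In each of the norms $\|u\|$ and $\|\xi^{1/2}u\|$, the operator $\varepsilon T/n$ has norm at most $6^{-5/2}$. Hence $E_1$ and $E_1^{-1}$ have norms at most $\prod_{j\ge0}(1-6^{-5/2-j})^{-1}<\sqrt2$. With $A=\|\partial U\|$ and $B=\|\xi^{1/2}U\|$, inequality (\ref{R}) gives $\|E_1R\|\le\varepsilon A+2\varepsilon\nu B$.

Multiply (\ref{U}) by $\partial U$ and integrate. Since $\nu$ is even,
\[
\Pi(\nu+i\zeta)=\frac{\zeta^2+i\nu\zeta}{(2\nu)!}\prod_{l=1}^{\nu-1}(l^2+\zeta^2).
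\]
Therefore $\zeta\operatorname{Im}\Pi(\nu+i\zeta)\ge c\,\zeta^2$, where
\[
c=\frac1{\nu\binom{2\nu}\nu}\ge\frac2{\nu4^\nu}\ge\frac2{6^\nu}\ge2\varepsilon .
\]
Moreover $-\int(1+\xi)U\,\partial U\,dy=B^2/2$. By Plancherel's theorem,
\[
2\varepsilon A^2+\tfrac12B^2\le\varepsilon A^2+2\varepsilon\nu AB .
\]
As $2\varepsilon\nu^2\le2\nu^2/n^2<1$, the form $\varepsilon A^2-2\varepsilon\nu AB+B^2/2$ is positive definite. Hence $U=0$, and so $w=0$.\done

\section{Proof of the Theorem}

Put $p=F^Nf$. The variables $X_{n-1:n-1}$, $X_{n-1:n}$ and $X_n/n$ have densities $(n-1)p$, $n(n-1)(1-F)p$ and $nSf$, respectively. So (\ref{main}) is equivalent to
\begin{equation}\label{conv}
p*Sf=\big((1-F)p\big)*f,
\end{equation}
that is, to $\Phi=0$, where $\Phi=p*(f-Sf)-(Fp)*f$. We first solve this equation without regard to the sign of $f$, and then show that the solutions are positive.

\stp{Step 1. The equation as a map from $\cX$ to $\cY$.}
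For $w\in\cX$ define
\[
\delta=e^{-t}*w,\qquad F=F_0+\delta,\qquad f=F' .
\]
This $F$ is the solution of $f+F-1=w$ with $F(0)=0$. By (\ref{embed}), $\delta\in H^0_1$, and $\delta'=w-\delta$ then gives $\delta\in H^{n+1}_1$. In particular $F\to1$ along each ray. From $f=e^{-t}+w-\delta$ and (H1) we get
\[
f\in H^n_0\cap H^{n+1/2}_{a-1},\qquad f-Sf\in H^{5/2}_a,\qquad p\in H^n_N,\qquad Fp\in H^{n+1/2}_{N+a}.
\]
Apply Lemma 1 with $\sigma=n+3/2$ to the pairs $H^n_N$, $H^{5/2}_a$ and $H^{n+1/2}_{N+a}$, $H^n_0$. It shows that $\Phi\in H^{n+3/2}_{n-1+a}$. The integral of $\Phi$ over each ray equals
\[
\frac1{n-1}\Big(1-\frac1n\Big)-\frac1n=0 .
\]
Consequently
\begin{equation}\label{Psi}
\Psi(t)=\int_0^t\Phi=\frac{F^{n-1}}{n-1}*(f-Sf)-\frac{F^n}n*f
\end{equation}
belongs to $H^{n+5/2}_{n+a}$. With $\pi(s)=(s+1)(s+n)P(s)$, a polynomial of degree $n$, put
\[
\cN(w)=\pi(D)\Psi .
\]
All the operations involved are bounded and multilinear, so $\cN:\cX\to\cY$ is a continuous polynomial map.

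If $\cN(w)=0$, then $\Psi$ is a linear combination of $e^{-t},\ldots,e^{-nt}$ that is $O(t^n)$ at zero, and hence $\Psi=0$. Thus $\cN(w)=0$ is equivalent to (\ref{conv}). Denote Laplace transforms by a hat. The transforms of $F_0^{n-1}/(n-1)$ and $F_0^n/n$ are $(s+n)/(s\pi(s))$ and $(n-1)/(s\pi(s))$. Substituting them in (\ref{Psi}) shows that $\cN(0)=0$.

\stp{Step 2. Linearization.}
Let $\Psi_1$ be the part of (\ref{Psi}) that is linear in $\delta$. The variation of $f$ contributes to $\widehat\Psi_1$ the amount
\[
\frac{(s+n)\big(\hat\delta(s)-n^{-2}\hat\delta(s/n)\big)-(n-1)\hat\delta(s)}{\pi(s)}=\frac{\hat w(s)-\widehat{Sw}(s)}{\pi(s)},
\]
since $\hat w=(s+1)\hat\delta$. The variation of the powers of $F$ contributes to $\Psi_1$ the term
\[
(F_0^N\delta)*(e^{-t}-e^{-nt})-(F_0^{N+1}\delta)*e^{-t}.
\]
The operator $(D+1)(D+n)$ takes this term to
\[
(n-1)F_0^N\delta-(D+n)(F_0^{N+1}\delta)=-F_0^{N+1}w .
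\]
Altogether,
\begin{equation}\label{lin}
\pi(D)\Psi_1=w-Sw-\cB w ,
\end{equation}
so the derivative of $\cN$ at zero is $\cL$.

\stp{Step 3. The family of solutions.}
Restrict $\cX$ and $\cY$ to functions that are real on $(0,\infty)$. Lemma 4 remains valid, because $\cL$ commutes with $u(t)\mapsto\overline{u(\bar t)}$. Expanding $F_0^{N+1}e^{-t}$ and using $P(-1)=1$ and $P(-n)=(-1)^N$, we find $\cB e^{-t}=e^{-t}-e^{-nt}$. So $e^{-t}\in\ker\cL$. It follows that the map
\[
w\mapsto\Big(\cN(w),\ \int_0^\infty w(x)\,dx\Big)\in\cY\times\mathbb R
\]
has a surjective derivative at zero, with a kernel of dimension $d-1=m$. By the implicit function theorem, its zeros near $0$ form an $m$-dimensional manifold $\{w_\tau:\tau\in\mathcal U\}$, with $w_0=0$.

The corresponding functions $f_\tau$ are distinct and analytic, integrate to one, and satisfy (\ref{conv}). Since $\int_0^\infty w=1-\int_0^\infty(1-F)$, the condition $\int_0^\infty w=0$ says that the mean is one. Parts (i) and (iv) will follow once we know that $f_\tau>0$, after shrinking $\mathcal U$ if necessary.

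\stp{Step 4. Positivity and part (ii).}
Let $w=w_\tau$, and put $u=(1-F)p$ and $v=f-p=(1-F^N)f$. By (\ref{conv}),
\begin{equation}\label{renewal}
\hat p=\frac{\hat u\,\hat v}{G},\qquad G=\widehat{Sf}-\hat u .
\end{equation}
For $j\le3$, the $j$th derivatives of $u$, $v$ and $Sf$ on $(0,\infty)$ are $O(\ell(x)^{b-j}e^{-3x/2})$, with $b=1$ for $u$ and $b=0$ for the other two. Cut the Laplace integral smoothly at $x=1/(1+|s|)$ and, for $|s|\ge1$, integrate the outer part by parts $b+2$ times. This shows that on $\Re s\ge-5/4$ the three transforms are analytic and
\[
\hat u=O\big((1+|s|)^{-2}\big),\qquad \hat v,\ G=O\big((1+|s|)^{-1}\big).
\]
The differences from their values at $w=0$ obey the same bounds with an extra factor $\|w\|_\cX$.

At $w=0$ we have $G(s)=(P(s)-1)/((s+n)P(s))$. Choose $\eta\in(0,1/4)$ so that $-1$ is the only root of $P=1$ with $\Re s\ge-1-\eta$. For small $\tau$, we then have $|G(s)|\ge c/(1+|s|)$ in this half-plane outside the disc $|s+1|<\eta/2$, with $c>0$ independent of $\tau$. By Rouch\'e's theorem, $G$ has exactly one zero $-\lambda_\tau$ in the disc. It is simple and real, and $\lambda_\tau\to1$ as $\tau\to0$.

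By (\ref{renewal}), $\hat p$ continues meromorphically to the half-plane and is $O(|s|^{-2})$ at infinity. Moving the line of Laplace inversion to $\Re s=-1-\eta$ gives
\[
p(x)=c_\tau e^{-\lambda_\tau x}+O(e^{-(1+\eta)x})
\]
uniformly in small $\tau$, where the residue $c_\tau$ tends to $c_0=1$. Since $f_\tau=p+v$, we get $f_\tau(x)e^{\lambda_\tau x}=c_\tau+O(e^{-\eta x/2})$. On the other hand, $f_\tau\to e^{-x}$ uniformly on $(0,\infty)$ by (\ref{embed}). Using the first fact for large $x$ and the second for bounded $x$ proves (ii). Shrink $\mathcal U$ so that the supremum in (ii) is less than $1/2$. Then $f_\tau>0$, and (i) and (iv) are proved.

\stp{Step 5. Part (iii).}
Let $f=f_\tau$ and $g=f-Sf\in H^{5/2}_a$. The function $\phi(t)=\sum_{l\in\mathbb Z}g(n^lt)$ is analytic in $\Sigma$ and satisfies $\phi(nt)=\phi(t)$. Since $f=\sum_{l\ge0}S^lg$, we have $f-\phi=O(|t|^a)$, and $a\ge3/4$. It remains to prove that $f$ is exponential if $\phi$ is constant. As the mean is one, this will force $\tau=0$.

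The constant is positive by Step 4. Equation (\ref{conv}) is invariant under changes of scale, so we may rescale $f$ to make $\phi=1$. For the rescaled law put $\delta=F-F_0$ and $w=\delta'+\delta$. Then $\Psi=0$, the computation (\ref{lin}) still applies, and
\begin{equation}\label{small}
\delta=O(|t|^{1+a}),\qquad w,\ \delta',\ S\delta'=O(|t|^a)\qquad(t\in\Sigma,\ |t|<1).
\end{equation}
For $j\ge1$ let
\[
\Sigma_j=\Big\{0<|t|<1,\ |\arg t|<\frac\theta2\Big(1+\frac1j\Big)\Big\},\qquad M_j=\sup_{\Sigma_j}\frac{|w(t)|}{|t|^{ja}} .
\]
Then $M_1<\infty$. Suppose $M_j<\infty$, so that $|\delta|\le M_j|t|^{ja+1}$ on $\Sigma_j$. Every term of (\ref{Psi}) of degree at least two in $\delta$ contains an undifferentiated factor $\delta$. Estimate this factor by the last bound and the others by (\ref{small}). Since $\Psi=0$, we obtain
\[
|\Psi_1(t)|\le CM_j|t|^{n+(j+1)a},\qquad t\in\Sigma_j,
\]
with $C$ independent of $j$. Now use (\ref{lin}), (\ref{coef}) and Cauchy's estimate on discs of radius $c|t|/j^2$, with $c>0$ small. The factors $(1+c/j^2)^{ja}$ that arise are bounded, and we get
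\[
|w(t)-w(nt)|\le Cj^{2n}M_j|t|^{(j+1)a},\qquad t\in\Sigma_{j+1},\quad |t|<1/n .
\]
Summing over the points $t/n,t/n^2,\ldots$ for $t\in\Sigma_{j+1}$ gives
\[
M_{j+1}\le Cj^{2n}n^{-(j+1)a}M_j .
\]
Hence $M_j\to0$. So $w$ vanishes on $\{0<|t|<1,\ |\arg t|<\theta/2\}$, and by analyticity on all of $\Sigma$. The rescaled law is therefore $F_0$. This proves (iii) and the Theorem.\done

\end{document}
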